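\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\one{{\bf 1}}
\def\tr{{\rm tr}}

\title{The Number of Extra Assets Needed to Approximate a Cardinality-Constrained Index Tracking Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manager who tracks an index with $r$ assets would like to know that no other choice of $r$ assets is much better. General methods for this problem either stop at a local solution or enlarge the portfolio by a factor that grows with a condition number. In this paper we consider risk models with $q$ arbitrary factors and residuals whose partial correlations are nonnegative. We propose a deterministic polynomial-time method that finds a long-only, fully invested portfolio of at most $r+q+1$ assets whose tracking error is $O(q+1)$ times the global optimum for $r$ assets. With $r+2q+1$ assets the ratio is an absolute constant. Neither ratio depends on $r$, the size of the index or a condition number, and an upper bound $u$ on the weights costs fewer than $1/u$ further assets. We show that the number $q+1$ is exact: with $r+q$ assets, even an exponential ratio is NP-hard to attain. A ratio close to one is NP-hard as well. When there are no factors and the minimum-variance portfolio is long-only, we show that backward elimination with exchanges attains a constant ratio with no extra asset. For Gaussian returns it does so both in sample and out of sample from $O(r\log(en/r))$ observations of $n$ assets.
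\end{abstract}

\section{Introduction}

An index fund seeks to reproduce the return of a market index. Holding every constituent is costly, so the fund often holds only a few of them. Many models and heuristics have been proposed for choosing these (see, for example, \cite{BMC,DSG}). In this paper we consider the model studied by Xu, Lu and Xu \cite{XLX},
\begin{equation}\label{track}
TE^*:=\min_{x\in\Delta^u_r} TE(x),\qquad TE(x):=\|y-Rx\|^2/T .
\end{equation}
Here $y\in\R^T$ and $R\in\R^{T\times n}$ contain the returns of the index and of $n$ assets, $1\le r\le n$, $u\in[1/r,1]$, and
\[
\Delta^u_r:=\{x\in\R^n:\ \one^\top x=1,\ \|x\|_0\le r,\ 0\le x_i\le u\ \ \forall i\},
\]
where $\|x\|_0$ counts the nonzero entries of $x$. We write $H=R^\top R/T$.

Xu, Lu and Xu gave conditions under which a projected gradient method finds a local minimizer of \eqref{track}. A local minimizer can be arbitrarily far from optimal, however, and global guarantees need some assumption, since sparse regression is hard to approximate even with a much larger support \cite{FKT}. The usual assumption is a bound on a restricted condition number $\kappa$ of $H$. Axiotis and Sviridenko \cite{AS} showed that $O(\kappa r)$ variables suffice when there are no other constraints, and de Vazelhes et al.\ \cite{VYG} obtained $\kappa$-dependent guarantees under certain side constraints. Recently, Lin et al.\ \cite{LMW} showed under a small-set expansion hypothesis that no smaller power of $\kappa$ is possible. Such bounds say little about assets, whose common factors make $\kappa$ large.

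Two kinds of structure are known to help. When $H$ is a multiple of the identity plus a matrix of rank $q$, Askari et al.\ \cite{AAG} and, recently, Yi and Li \cite{YL} round a convex relaxation without loss to about $r+q$ variables. Every sector or cluster of correlated assets must then be counted in $q$. The second structure is positive dependence. Call a positive definite matrix $M$ \emph{attractive} if the off-diagonal entries of $M^{-1}$ are nonpositive. Equivalently, all partial correlations are nonnegative (the MTP$_2$ property of a Gaussian vector). Examples are diagonal matrices, models with any number of independent sectors each driven by a factor with nonnegative loadings, and Gaussian free fields on arbitrary networks. Agrawal et al.\ \cite{ARU} give empirical support for this class in portfolio selection. For such models the residual variance is supermodular \cite{MGS,MS,KKMM}. Greedy selection therefore captures a constant fraction of the best \emph{explained} variance \cite{DK}, but its guarantee for the tracking error needs $r$ times a logarithm of the accuracy \cite{LS}. These arguments do not cover a budget constraint or factor loadings of both signs.

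We study the common generalization
\begin{equation}\label{model}
H=M+BB^\top,\qquad M\ \mbox{attractive},\quad B\in\R^{n\times q}\ \mbox{arbitrary},
\end{equation}
which applies when the sample matrix is replaced by a fitted risk model. The matrix $M$ may have any number of arbitrarily large eigenvalues. Our main result (Theorem \ref{main}) is that, for every integer $\ell\ge0$, one can find in polynomial time a portfolio
\begin{equation}\label{result}
x\in\Delta^u_{r+q+\ell+\lceil 1/u\rceil}\quad\mbox{with}\quad
TE(x)\le C\Big(1+\frac{q}{\ell+1}\Big)TE^*,
\end{equation}
where $C$ is an absolute constant. Conversely, for $u=1$ it is NP-hard to attain even an exponential ratio with $r+q$ assets (Theorem \ref{hard1}). Thus, for each fixed $q$ and $u=1$, a constant ratio requires exactly $q+1$ extra assets unless P$=$NP. On the way we obtain a constant ratio, with no extra variable, for sparse nonnegative least squares with an attractive Hessian. To the best of our knowledge this is new too. Our constants are large and we have not tried to optimize them.

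Several ingredients have precedents. Backward elimination and exchanges are classical heuristics \cite{Miller}, and their analogues for the $k$-median problem were analyzed in \cite{CKY,Arya}. The idea that two solutions either match almost everywhere or can be thinned cheaply appears in the clustering work of Fichtenberger et al.\ \cite{FLNS}. Moving along directions of concavity is the principle of pipage rounding \cite{Ageev}.

The paper is organized as follows. In section \ref{sec:be} we analyze a backward exchange method for the problem without factors. In section \ref{sec:ar} we use it to build a method for the model \eqref{model} and prove \eqref{result}. In section \ref{sec:hard} we establish the hardness results. Section \ref{sec:end} contains concluding remarks.

\section{Backward exchange method}\label{sec:be}

In this section we study the problem
\begin{equation}\label{nnls}
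f^*:=\min\{f(x):\ x\ge0,\ \|x\|_0\le r\},
\end{equation}
where $f$ is a nonnegative convex quadratic function with Hessian $2H$. Such a function is a sum of squares of affine functions, so
\begin{equation}\label{tri}
(x-x')^\top H(x-x')\le\big(\sqrt{f(x)}+\sqrt{f(x')}\big)^2 .
\end{equation}
We write $\|d\|_M^2=d^\top Md$ and assume that, for some attractive $M$,
\begin{equation}\label{rip}
\|d\|_M^2\le d^\top Hd\le1.1\,\|d\|_M^2\qquad\mbox{whenever }\|d\|_0\le8r .
\end{equation}
Let $\R^S$ denote the vectors in $\R^n$ that vanish outside $S$, and let
\[
\phi(S)=\min\{f(x):\ x\in\R^S,\ x\ge0\}.
\]
Throughout, running times refer to rational data, for which convex quadratic programs can be solved exactly in polynomial time \cite{KTK}.

\bigskip\noindent
{\bf Backward exchange (BE) method for \eqref{nnls}}\\[4pt]
Let $\delta=(40r)^{-4}$ and choose any set $S$ of $\min\{n,7r\}$ indices.
\begin{itemize}
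\item[1)] While some $s\in S$ and $v\notin S$ satisfy $\phi(S-s+v)<(1-\delta)\phi(S)$, replace $S$ by $S-s+v$.
\item[2)] If $|S|=r$, return $S$ and a vector attaining $\phi(S)$.
\item[3)] Delete from $S$ an index $s$ that minimizes $\phi(S-s)$, and go to step 1).
\end{itemize}
{\bf end}

\begin{remark}\rm
(i) The method does not use $M$, and $H$ may be singular.

(ii) Exchanges alone do not suffice. Take the complete bipartite graph with sides $S$ and $O$ of size $r\ge2$, and let $M^{-1}$ be its Laplacian plus $\epsilon$ times the identity. Let $f(x)=\|x-w\|_M^2$, where $w=1$ on $O$ and $w=1/r$ on $S$. As $\epsilon\to0$ we have $\phi(S)\to1$ and $\phi(O)\to r^{-2}$, while the value after any exchange from $S$ tends to $(r^2-r+2-1/r)/(r^2-r+1)>1$.
\end{remark}

We first collect some properties of attractive matrices. For an index set $S$, let $Q^S$ be $(M_{SS})^{-1}$ padded with zeros to order $n$, and define
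\[
P^S=Q^SM,\qquad G^S=M-MQ^SM,\qquad \rho^S_s=1/Q^S_{ss}\quad(s\in S).
\]
Then $P^S$ is the $M$-orthogonal projector onto $\R^S$, and $x^\top G^Sx=\|x-P^Sx\|_M^2$. Parts (i) and (ii) below are standard.

\begin{lemma}\label{basic}
Let $M$ be attractive and let $S,U$ be index sets.
\begin{itemize}
\item[(i)] $P^S$ and $G^S$ have nonnegative entries, and $Q^S$ has nonpositive off-diagonal entries.
\item[(ii)] $\sum_{s\in S}\rho^S_sd_s^2\le2\|d\|_M^2$ for all $d\in\R^S$.
\item[(iii)] For all $z\ge0$ and $a\in\R^S$,
\[
\sum_vG^S_{vv}z_v^2+\frac12\sum_{s\in S}\rho^S_s\big((P^Sz)_s-a_s\big)^2\le\|z-a\|_M^2 .
\]
\item[(iv)] $G^S_{vv}/\rho^U_v\ge1-(P^UP^S)_{vv}$ for all $v\in U$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Theta=M^{-1}$ and let $K$ be the complement of $S$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse \cite{BP}, so $\Theta_{KK}^{-1}\ge0$ entrywise. By block inversion, $G^S$ is $\Theta_{KK}^{-1}$ padded with zeros, and
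\[
P^S_{SK}=-\Theta_{SK}\Theta_{KK}^{-1},\qquad
Q^S_{SS}=\Theta_{SS}-\Theta_{SK}\Theta_{KK}^{-1}\Theta_{KS}.
\]
This proves (i). By (i), $d^\top(2\,{\rm Diag}(Q^S)-Q^S)d\ge|d|^\top Q^S|d|\ge0$. Hence $Q^S\preceq2\,{\rm Diag}(Q^S)$, and (ii) follows by inversion on $\R^S$. For (iii), write $\|z-a\|_M^2=z^\top G^Sz+\|P^Sz-a\|_M^2$ and apply (i) and (ii). Finally, $Q^UG^S=P^U-P^UP^S$ and $P^U_{vv}=1$, while $(Q^UG^S)_{vv}\le Q^U_{vv}G^S_{vv}$ by (i). This gives (iv).
\end{proof}

We will compare a portfolio with objects more general than supports. Call a symmetric matrix $G$ a \emph{reference} if its entries are nonnegative and $0\preceq G\preceq M$. Its \emph{size} is
\[
\sigma(G)=\tr\big((M-G)M^{-1}\big)\ge0 .
\]
For example, $G^S$ is a reference of size $|S|$. For a subspace $L$ with basis matrix $N$, let $Z^L=N(N^\top MN)^{-1}N^\top$. This matrix equals $\sum_jb_jb_j^\top$ for any $M$-orthonormal basis $\{b_j\}$ of $L$, and it equals $Q^U$ when $L=\R^U$. The next lemma finds a position that can be closed cheaply by a trade in $L$.

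\begin{lemma}\label{delete}
Let $x\ge0$ have support $U$, let $L\subseteq\R^U$ be a subspace, and let $G$ be a reference with $\sigma(G)<\dim L$. Let $Z=Z^L$, let $v\in U$ maximize $Z_{vv}/x_v^2$, and put $d=-x_vZe_v/Z_{vv}$. Then $d\in L$, $d_v=-x_v$, and
\[
\|d\|_M^2\le\frac{x^\top Gx}{\dim L-\sigma(G)} .
\]
If $L=\R^U$, then moreover $x+d\ge0$ and $\|d\|_M^2=\min_{s\in U}\rho^U_sx_s^2$.
\end{lemma}

\begin{proof}
We have $0\preceq Z\preceq M^{-1}$ and $\tr(MZ)=\dim L$. Since $M-G\succeq0$,
\[
\tr(GZ)=\dim L-\tr((M-G)Z)\ge\dim L-\sigma(G).
\]
Let $\mu=Z_{vv}/x_v^2>0$. Then $Z_{ij}\le\sqrt{Z_{ii}Z_{jj}}\le\mu x_ix_j$ for all $i,j$. As $G$ has nonnegative entries, $\tr(GZ)\le\mu\,x^\top Gx$. Also $ZMZ=Z$ gives $\|d\|_M^2=1/\mu$, and the bound follows. The last statement follows from $Z=Q^U$ and Lemma \ref{basic}(i).
\end{proof}

Let $a\ge0$ have support $S$. Define
\begin{equation}\label{tau}
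\tau_v=\min\{a_s/P^S_{sv}:\ s\in S,\ P^S_{sv}>0\}\in(0,\infty].
\end{equation}
This is the largest $t$ for which $a+t(e_v-P^Se_v)\ge0$, that is, the amount of asset $v$ that can be bought by selling its hedge. We next show that if another portfolio has many positions well below these amounts, then it yields a reference of smaller size than its support.

\begin{lemma}\label{small}
Let $a,z\ge0$ have supports $S,O$, and let $I=\{v\in O:\tau_v\ge\frac32z_v\}$. There is a reference $G$ with $\sigma(G)=|O|-|I|/2$ and $z^\top Gz\le7\|z-a\|_M^2$.
\end{lemma}

\begin{proof}
Let $z'=P^Oa$, so that $\|z'-z\|_M\le\|a-z\|_M$. For $v\in I$ we have $P^S_{sv}\le2a_s/(3z_v)$ for all $s$, and hence $(P^OP^S)_{vv}\le2z'_v/(3z_v)$. Multiplying Lemma \ref{basic}(iv), with $U=O$, by $3\rho^O_vz_v^2$ gives
\[
3G^S_{vv}z_v^2\ \ge\ \rho^O_vz_v^2-2\rho^O_vz_v(z_v'-z_v)\ \ge\ \tfrac12\rho^O_vz_v^2-2\rho^O_v(z'_v-z_v)^2 .
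\]
Summing over $I$ and using Lemma \ref{basic}(ii) and (iii), we obtain
\begin{equation}\label{seven}
\tfrac12\sum_{v\in I}\rho^O_vz_v^2\le7\|z-a\|_M^2 .
\end{equation}
Let $W$ be diagonal, with entries $\rho^O_v/2$ on $I$ and $0$ elsewhere, and let $G=G^O+(P^O)^\top WP^O$. This matrix is positive semidefinite and has nonnegative entries. By Lemma \ref{basic}(ii), $x^\top Gx\le\|x-P^Ox\|_M^2+\|P^Ox\|_M^2=\|x\|_M^2$, so $G$ is a reference. Since $P^OM^{-1}(P^O)^\top=Q^O$, its size is $|O|-\tr(WQ^O)=|O|-|I|/2$. Finally, $z^\top Gz$ is the left side of \eqref{seven}.
\end{proof}

We now show that a bad set which survives step 1) yields a reference of size below $r$. The gap is proportional to the number of deletions still to be made.

\begin{lemma}\label{exchange}
Assume \eqref{rip}, and let $z$ solve \eqref{nnls}. Suppose that step 1) ends at a set $S$ with $|S|=r+j$ and $F:=\phi(S)>100f^*$. Then $j\le5r$, and there is a reference $G$ with $\sigma(G)\le r-j/10$ and $z^\top Gz\le9F$.
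\end{lemma}

\begin{proof}
Choose $S'\subseteq S$ to minimize $\phi(S')+\delta F|S'|$, and let $a$ attain $\phi(S')$. Then
\begin{equation}\label{sprime}
F\le f(a)\le(1+7r\delta)F,\qquad \phi(S'-s)\ge f(a)+\delta F\quad\forall s\in S'.
\end{equation}
So $a$ has support $S'$, and $h=-\nabla f(a)$ vanishes on $S'$. Write $P=P^{S'}$, $\rho_s=\rho_s^{S'}$, $g_v=G^{S'}_{vv}$ and $D=\|z-a\|_M^2$. Let $O$, $\tau_v$ and $I$ be as in Lemma \ref{small} for the pair $a,z$. By \eqref{tri}, \eqref{rip} and \eqref{sprime}, we have $D\le1.22F$ and
\begin{equation}\label{lower}
h^\top z=f(a)-f^*+(z-a)^\top H(z-a)\ge0.99F+D .
\end{equation}
For $s\in S'$ let $\zeta^s=\rho_sQ^{S'}e_s$. Its $s$th entry is $1$, its other entries are nonpositive, and $\|\zeta^s\|_M^2=\rho_s$. Evaluating $f$ at $a-a_s\zeta^s$ and using \eqref{sprime}, we get
\begin{equation}\label{nottiny}
1.1\,\rho_sa_s^2\ge\delta F .
\end{equation}
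Put $\lambda=\min_s\rho_sa_s^2$ if $S'=S$, and $\lambda=0$ otherwise.

Fix $v\in O\setminus S'$. Let $t=\min\{\frac32z_v,\tau_v\}$ and $x=a+t(e_v-Pe_v)\ge0$. We distinguish two cases.

Case 1): $S'\ne S$ or $v\notin I$. Then $x$ vanishes at an index of $S$ or is supported in $S$, because $t=\tau_v$ when $v\notin I$.

Case 2): $S'=S$ and $v\in I$. Replace $x$ by $x-x_s\zeta^s\ge0$, where $s$ attains $\lambda$. Note that $0\le x_s\le a_s$ and that $\zeta^s$ is $M$-orthogonal to $e_v-Pe_v$.

In both cases $x$ is supported in $S$ or in a set obtained from $S$ by one exchange. Therefore
\[
(1-\delta)F\le f(x)\le f(a)-th_v+1.1\,(t^2g_v+\lambda1_{\{v\in I\}}).
\]
We multiply by $z_v/t$, which equals $2/3$ when $v\in I$, and use \eqref{sprime} to obtain
\begin{equation}\label{onev}
z_vh_v\le1.65\,g_vz_v^2+0.74\,\lambda1_{\{v\in I\}}+8r\delta Fz_v/t .
\end{equation}
If $v\notin I$ and $s$ attains $\tau_v$, then Lemma \ref{basic}(iii) and \eqref{nottiny} give
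\[
\frac{z_v}{t}\le\frac{(Pz)_s}{a_s}\le1+\sqrt{\frac{2D}{\rho_sa_s^2}}\le\frac2{\sqrt\delta}.
\]
So the last terms in \eqref{onev} sum to at most $16r^2\sqrt\delta F=0.01F$. Summing \eqref{onev} and using \eqref{lower} and Lemma \ref{basic}(iii), we have
\[
0.99F+D\le1.65D+0.74\,\lambda|I|+0.01F .
\]
Since $D\le1.22F$, it follows that $\lambda|I|\ge F/4$. In particular $S'=S$. Lemma \ref{delete} with the reference $G^O$ gives $\lambda j\le a^\top G^Oa\le D\le1.22F$. Hence $j/5\le|I|\le r$, and Lemma \ref{small} supplies $G$.
\end{proof}

One more lemma controls the error over a run of deletions.

\begin{lemma}\label{growth}
Let $\beta\ge1$, $\gamma>0$, $J_N\ge1$, and $J_t\ge J_{t+1}+1$ for $1\le t<N$. If nonnegative numbers satisfy $E_0\le\gamma^2$ and $E_t\le E_{t-1}+\beta(\sqrt{E_{t-1}}+\gamma)^2/J_t$ for $1\le t\le N$, then
\[
E_N\le16\gamma^2\Big(\frac{2J_1+1}{2J_N-1}\Big)^\beta .
\]
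\end{lemma}

\begin{proof}
Let $\eta_t=\max\{\sqrt{E_t},\gamma\}$. For $\eta\ge\gamma$ and $c\ge0$ we have $\sqrt{\eta^2+c}\le\eta+c/(2\eta)$ and $(\eta+\gamma)^2/\eta\le\eta+3\gamma$. Thus $\eta_t+3\gamma\le(1+\frac\beta{2J_t})(\eta_{t-1}+3\gamma)$. The claim follows from $(1+\frac{\beta}{2J})^2\le(\frac{2J+1}{2J-1})^\beta$ and $2J_{t+1}+1\le2J_t-1$ by telescoping.
\end{proof}

We can now establish the guarantee for the BE method.

\begin{theorem}\label{be}
Under \eqref{rip}, the BE method returns in polynomial time a vector $x\ge0$ with $\|x\|_0\le r$ and $f(x)\le10^6f^*$.
\end{theorem}

\begin{proof}
Every $\phi(S)$ is a rational number of polynomial length, and each exchange reduces it by the factor $1-\delta$. So the running time is polynomial.

Let $z$ solve \eqref{nnls} and have support $O$. Let $F_i$ be the value of $\phi$ when step 1) ends with $|S|=i$, and let $a$ attain it. For $i>r$ and every reference $G$ with $\sigma(G)<i$, we claim that
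\begin{equation}\label{step}
F_{i-1}\le F_i+1.1\,\frac{\big(\sqrt{F_i}+\sqrt{f^*}+\sqrt{z^\top Gz}\big)^2}{i-\sigma(G)} .
\end{equation}
This is clear if $a$ vanishes at an index of $S$. Otherwise $\nabla f(a)$ vanishes on $S$. Then \eqref{step} follows from Lemma \ref{delete} with $L=\R^S$, the bound $\sqrt{a^\top Ga}\le\|a-z\|_M+\sqrt{z^\top Gz}$, \eqref{tri} and \eqref{rip}.

At the initial size we have $F_i\le100f^*$. This is trivial if $i=n$ and follows from Lemma \ref{exchange} if $i=7r$. We may assume $F_r>100f^*$. Let $i=r+j$ be the largest size with $F_i>100f^*$. Applying \eqref{step} at size $i+1$ with $G=G^O$ gives $F_i\le234f^*$, which settles the case $j=0$. If $j\ge1$, take $G$ from Lemma \ref{exchange} at size $i$ and use it in \eqref{step} for all remaining deletions. Lemma \ref{growth} applies with $\beta=1.1$, $\gamma=3.1\sqrt{F_i}$ and denominators $j+j/10,\ldots,1+j/10$. It gives
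\[
F_r\le16\cdot3.1^2\cdot11^{1.1}F_i\le10^6f^*.\qedhere
\]
\end{proof}

We next apply this result to \eqref{track} with raw data, where $T$ may be much smaller than $n$. The condition $M^{-1}\one\ge0$ below says that the minimum-variance portfolio has no short positions.

\begin{theorem}\label{sample}
Let $u=1$ and $\nu=4\cdot10^6\,TE(e_1)+\|y\|^2/T+1$. Let $a$ be the output of the BE method for $f(x)=TE(x)+\nu(\one^\top x-1)^2$, and put $\hat x=a/\one^\top a$.
\begin{itemize}
\item[(1)] If $H=R^\top R/T$ satisfies \eqref{rip} for an attractive $M$ with $M^{-1}\one\ge0$, then $\hat x\in\Delta^1_r$ and $TE(\hat x)\le8\cdot10^6\,TE^*$.
\item[(2)] Let the rows of $(R,y)$ be independent copies of a centered Gaussian vector whose asset covariance $\Sigma$ is attractive and satisfies $\Sigma^{-1}\one\ge0$. For fixed $x$, let $TEO(x)={\mathbb E}\,TE(x)$ be the out-of-sample error. There are absolute constants $c,c'>0$ such that, if $T\ge c'r\log(en/r)$, then with probability at least $1-2e^{-cT}$ the conclusion of (1) holds and
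\[
TEO(\hat x)\le10^7\min_{x\in\Delta_r^1}TEO(x).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(1) By the Sherman--Morrison formula and $M^{-1}\one\ge0$, the matrix $M+\nu\one\one^\top$ is attractive. The function $f$ satisfies \eqref{rip} with this matrix. Theorem \ref{be} gives $f(a)\le10^6TE^*\le\nu/4$, so $\alpha=\one^\top a\ge1/2$. Since $\alpha(y-R\hat x)=(y-Ra)+(\alpha-1)y$, we get $TE(\hat x)\le8f(a)$.

(2) For $m\le T$, all singular values of a standard Gaussian $T\times m$ matrix lie within $\sqrt m+t$ of $\sqrt T$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. Apply this with $t=\sqrt T/100$ to the span of the index return and any $\min\{n,8r\}$ asset returns. There are at most $(en/r)^{8r}$ such spans, each of dimension at most $8r+1$. By a union bound, with the stated probability $\|\theta y-Rd\|^2/T$ lies between $0.96$ and $1.04$ times its expectation for all $\theta\in\R$ and $\|d\|_0\le8r$. Then (1) applies with $M=0.96\Sigma$, and $0.96\,TEO\le TE\le1.04\,TEO$ on $\Delta^1_r$.
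\end{proof}

\section{Anchored rounding method}\label{sec:ar}

In this section we consider the more general problem
\begin{equation}\label{gen}
\min\{f(x):\ x\in\Omega,\ \|x\|_0\le r\},\qquad
\Omega=\{x:\ Ax=b,\ 0\le x_v\le u_v\ \ \forall v\},
\end{equation}
which we assume to be feasible. Here $A$ has $p$ rows, and $f$ is a quadratic function with Hessian $2H$, where $H$ is given in the form \eqref{model}. Let $k=p+q$. An index $v$ is \emph{free} at $x$ if $0<x_v<u_v$. Let $w$ minimize $f$ over $\Omega$. By its optimality condition,
\begin{equation}\label{excess}
E(x):=f(x)-f(w)\ge(x-w)^\top H(x-w)\ge\|x-w\|_M^2\qquad\forall x\in\Omega .
\end{equation}
Let $z$ solve \eqref{gen} and put $E^*=E(z)$. The method trades only in the subspaces
\[
L(U)=\{d\in\R^U:\ Ad=0,\ B^\top d=0\},\qquad \dim L(U)\ge|U|-k,
\]
on which $d^\top Hd=\|d\|_M^2$.

\bigskip\noindent
{\bf Anchored rounding (AR) method for \eqref{gen}}\\[4pt]
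Let an integer $\ell\ge0$ be given. If $\|w\|_0\le r$, return $w$. Otherwise apply the BE method to the function $\|x-w\|_M^2$, and let $\phi$ be its value function and $S_r$ the output. Repeat step 3) of that method, without exchanges, to get $S_r\supset\cdots\supset S_0=\emptyset$. For each trial value $D\ge\phi(S_r)$, do the following.
\begin{itemize}
\item[1)] Let $i_0$ be the least index with $\phi(S_{i_0})\le2D$. Set $m=r-i_0+1$ and $\lambda=D/m$. Let $i\le r$ be the largest index with $\phi(S_{i-1})-\phi(S_i)\ge\lambda$, or $i=0$ if there is none. Set $S=S_i$, $a=P^Sw$ and $g_v=G^S_{vv}$.
\item[2)] For $v\notin S$ let $c_v$ be the power of two with $\lambda\le g_vc_v^2<4\lambda$, and for $v\in S$ let $c_v=\infty$. With $\tau_v$ from \eqref{tau}, set $t_v=\min\{2\tau_v,c_v\}$. Let $x$ minimize $f(x)+4\sum_vg_vt_vx_v$ over $\Omega$.
\item[3)] While $U=\{v:0<x_v<\min\{t_v,u_v\}\}$ has more than $|S|+4k$ elements:
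\begin{itemize}
\item[3a)] Find $0\ne d\in L(U)$ with $\|d\|_M^2\le4\sum_vg_vd_v^2$.
\item[3b)] Consider the segment of $x+\R d$ on which each coordinate $v\in U$ lies in $[0,\min\{t_v,u_v\}]$. Move $x$ to the endpoint with the smaller value of
\[
\Psi(x)=E(x)+4\sum_vg_vx_v\max\{t_v-x_v,0\}.
\]
\end{itemize}
\item[4)] Repeat the following.
\begin{itemize}
\item[4a)] Replace $x$ by the minimizer of $f$ over $\Omega$ with the coordinates that are not free held fixed. Let $U$ be the new set of free indices. If $|U|\le r+k+\ell$, record $x$ and end this trial.
\item[4b)] Take $d$ from Lemma \ref{delete} for the restriction of $x$ to $U$, the subspace $L(U)$ and the reference $G^{S_{i_0}}$. Move $x$ along $d$ until a free coordinate reaches a bound.
\end{itemize}
\end{itemize}
Return the best recorded point.\\
{\bf end}

\begin{remark}\label{trial}\rm
(i) The \emph{anchor} $a$ ignores the factors and the constraints, and it need not be feasible. It serves only to set the penalty weights and thresholds in steps 2) and 3).

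(ii) If $\|w\|_0>r$, then $E^*$ is a positive rational number whose length is bounded by a polynomial in the input length. The trial values are all powers of two in the resulting range for $[10^6E^*,2\cdot10^6E^*]$. There are polynomially many of them.
\end{remark}

We first show that step 3a) can always be carried out.

\begin{lemma}\label{direction}
If $|U|>|S|+4k$ and $Z=Z^{L(U)}$, then $G^S_{vv}Z_{vv}\ge1/4$ for some $v\in U$. Consequently $d=Ze_v/Z_{vv}\in L(U)$ satisfies $d_v=1$ and $\|d\|_M^2\le4G^S_{vv}$.
\end{lemma}

\begin{proof}
Let $\xi=M\one$, which is positive by Lemma \ref{basic}(i) since $M=G^\emptyset$. For any index set $K$ we have $\xi-(P^K)^\top\xi=G^K\one\ge0$. So the nonnegative matrix $\tilde P^K$ with entries $\xi_iP^K_{ij}/\xi_j$ has column sums at most one. If
\[
(P^UP^S)_{vv}=\sum_{s\in S}\tilde P^U_{vs}\tilde P^S_{sv}>\tfrac12,
\]
then $\tilde P^U_{vs}>1/2$ for some $s\in S$, and each $s$ admits at most one such $v$. By Lemma \ref{basic}(iv), all but at most $|S|$ indices $v\in U$ therefore satisfy $G^S_{vv}Q^U_{vv}\ge1/2$.

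Extending an $M$-orthonormal basis of $L(U)$ to one of $\R^U$, we can write $Q^U-Z=\sum_jb_jb_j^\top$ with at most $k$ vectors $b_j\in\R^U$ of unit $M$-norm. Lemma \ref{basic}(ii) gives $\sum_{v\in U}(1-Z_{vv}/Q^U_{vv})\le2k$, and the terms are nonnegative. So all but at most $4k$ indices satisfy $Z_{vv}\ge Q^U_{vv}/2$. Some $v$ has both properties. Finally, $\|d\|_M^2=1/Z_{vv}$.
\end{proof}

We now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that the AR method returns in polynomial time a point $x\in\Omega$ with at most $r+k+\ell$ free indices and
\[
f(x)-f(w)\le C_0\Big(1+\frac k{\ell+1}\Big)\big(f(z)-f(w)\big).
\]
In particular, \eqref{result} holds for problem \eqref{track} under \eqref{model}, for every $y$.
\end{theorem}

\begin{proof}
We may assume $\|w\|_0>r$. Since $w\ge0$, we have $P^Kw\ge0$ for every index set $K$. So $\phi(K)=w^\top G^Kw$, and it is attained at $P^Kw$. All constants implied by $O(\cdot)$ below are absolute.

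\medskip
(1) \emph{The anchor.} By the choice of $i$, we have $\phi(S_j)\le D+(r-j)\lambda$ for $i\le j\le r$. If $i<i_0$, this gives $\phi(S_{i_0-1})\le2D$, contrary to the choice of $i_0$. Also, for $s\in S$ we have $\rho_s^Sa_s^2=\phi(S-s)-\phi(S)\ge\phi(S_{i-1})-\phi(S_i)$. Hence
\begin{equation}\label{anchor}
i_0\le|S|\le r,\qquad\|a-w\|_M^2\le2D,\qquad\rho^S_sa_s^2\ge\lambda\quad\forall s\in S.
\end{equation}
In particular $a$ has support $S$, and $0<t_v<\infty$ for all $v$.

\medskip
(2) \emph{Termination.} Each pass through step 3) or 4) keeps $x$ in $\Omega$, and each move shrinks the corresponding set $U$. So each loop makes at most $n$ moves, and every trial records a point with at most $r+k+\ell$ free indices. Each move in step 3) applies to $x$ an affine map whose coefficients have length polynomial in the input, so all numbers keep polynomial length. The same holds in step 4), where the fixed coordinates are at their bounds. The running time is thus polynomial.

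By Theorem \ref{be} and \eqref{excess}, $\phi(S_r)\le10^6\|z-w\|_M^2\le10^6E^*$. By Remark \ref{trial}(ii), some trial has $10^6E^*\le D\le2\cdot10^6E^*$. We consider this trial from now on.

\medskip
(3) \emph{The penalty of $z$ is $O(D)$.} By \eqref{excess} and \eqref{anchor}, $\|z-a\|_M^2\le6D$. Take $O$, $I$ and $G$ from Lemma \ref{small} for the pair $a,z$. Then $a^\top Ga\le2z^\top Gz+2\|z-a\|_M^2\le96D$. Lemma \ref{delete} with $L=\R^S$ and \eqref{anchor} give
\[
\lambda\big(|S|-|O|+|I|/2\big)\le96D,
\]
an inequality that is trivial if the bracket is not positive. Since $|O|-|S|\le r-i_0<m$, we obtain $\lambda|I|\le194D$.

For $v\in O\setminus I$ we have $t_v\le2\tau_v\le3z_v$, so $g_vt_vz_v\le3g_vz_v^2$. For $v\in I$ we have $g_vt_vz_v\le\frac12g_v(t_v^2+z_v^2)\le2\lambda+\frac12g_vz_v^2$. By Lemma \ref{basic}(iii),
\[
\sum_vg_vt_vz_v\le3\|z-a\|_M^2+2\lambda|I|\le406D .
\]
As $z\in\Omega$, the point found in step 2) satisfies
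\[
\Psi(x)\le E(x)+4\sum_vg_vt_vx_v\le E^*+1624D\le1625D.
\]

\medskip
(4) \emph{Step 3) leaves few free indices.} On the segment in step 3b), $\Psi$ is a quadratic function of the step length with leading coefficient $\|d\|_M^2-4\sum_vg_vd_v^2\le0$. So $\Psi$ never increases, and $E(x)\le1625D$ at the end of step 3). By \eqref{excess} and \eqref{anchor}, $\|x-a\|_M^2=O(D)$.

We count the indices with $x_v\ge t_v$ by applying Lemma \ref{basic}(iii) to $x$ and $a$. An index with $x_v\ge c_v$ contributes at least $\lambda$ to the first sum there. Assign each index with $x_v\ge2\tau_v$ to an $s\in S$ attaining $\tau_v$. If $N_s\ge1$ indices are assigned to $s$, then $(P^Sx)_s\ge2N_sa_s$. So $s$ contributes at least $\frac12\rho_s^Sa_s^2(2N_s-1)^2\ge N_s\lambda/2$ through the second sum. The number of indices with $x_v\ge t_v$ is therefore at most $2\|x-a\|_M^2/\lambda=O(m)$. Every other free index lies in $U$. Since $|S|<i_0+m$, step 3) ends with at most $i_0+4k+O(m)$ free indices.

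\medskip
(5) \emph{Step 4) loses a factor $O(1+k/(\ell+1))$.} Step 4a) does not increase $E$. After it, $\nabla f(x)^\top d=0$ for all $d\in L(U)$, because small moves along $\pm d$ are feasible. The step length in 4b) is at most one, since $d_v=-x_v$ for some $v\in U$. So that move increases $E$ by at most $\|d\|_M^2$. Let $G'=G^{S_{i_0}}$ and let $x_U$ be the restriction of $x$ to $U$. Because $G'$ has nonnegative entries,
\[
\sqrt{x_U^\top G'x_U}\le\sqrt{x^\top G'x}\le\|x-w\|_M+\sqrt{\phi(S_{i_0})}\le\sqrt{E(x)}+\sqrt{2D}.
\]
By Lemma \ref{delete}, the increase is at most $(\sqrt{E(x)}+\sqrt{2D})^2/J$, where $J=|U|-k-i_0$. The successive values of $J$ are strictly decreasing integers. They are at most $3k+O(m)$ by part (4), and at least $m+\ell$ because $|U|>r+k+\ell$. If any move is made, Lemma \ref{growth} with $\beta=1$ and $\gamma^2=1625D$ bounds the final error. In either case the recorded point satisfies
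\[
E(x)=O\Big(1+\frac{k+m}{m+\ell}\Big)D=O\Big(1+\frac k{\ell+1}\Big)E^* .
\]

\medskip
(6) \emph{Problem \eqref{track}.} Here $k=q+1$ and $f(w)\ge0$, which gives the error bound in \eqref{result}. If $x$ has a free index, then at most $\lceil1/u\rceil-1$ of its entries equal $u$. If it has none, then $\|x\|_0=1/u\le r$. This gives the cardinality bound.
\end{proof}

\section{Hardness results}\label{sec:hard}

In this section we show that Theorem \ref{main} cannot be improved in two respects. Both reductions have $u=1$ and $y=Rw$ for a known long-only, fully invested portfolio $w$. We drop the irrelevant factor $1/T$. We first show that the number $q+1$ of extra assets cannot be reduced.

\begin{theorem}\label{hard1}
Fix integers $q\ge0$ and $c\ge1$. Unless {\rm P$=$NP}, no polynomial-time algorithm finds $x\in\Delta^1_{r+q}$ with $TE(x)\le2^{n^c}TE^*$ for every instance of \eqref{track} with $u=1$ that is given in the form \eqref{model}.
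\end{theorem}

\begin{proof}
We reduce from the NP-complete partition problem: given positive integers $a_1,\ldots,a_N$, decide whether $\sum_i\pm a_i=0$ for some signs. Form $q+1$ groups $l=0,\ldots,q$, each with $N$ pairs of assets $(l,i,1)$ and $(l,i,2)$. Let $r=(q+1)N$ and $\omega=1/(3(q+1)\sum_ia_i)$. The index has weights $(a_i\omega,2a_i\omega)$ on pair $(l,i)$. With $d=x-w$ and $\epsilon=2^{-n^c}\omega/(2N+q)$, let
\[
TE(x)=\sum_{l,i}\big(d_{li1}+\tfrac12d_{li2}\big)^2+\epsilon^2\|d\|^2+\sum_{l=1}^q\pi_l^2,
\qquad\pi_l=\sum_i(d_{li1}+d_{li2}).
\]
The first two terms define a block diagonal $M$ whose blocks are positive definite $2\times2$ matrices with positive entries. So $M$ is attractive. The last term gives $q$ factors.

Suppose that a partition exists. On pair $(l,i)$ hold $(2a_i\omega,0)$ or $(0,4a_i\omega)$ according to the sign of $a_i$ in it. The first sum and all $\pi_l$ vanish. Hence $x\in\Delta^1_r$ and $TE^*\le2\epsilon^2$.

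Suppose that no partition exists. Let $x\in\Delta^1_{r+q}$ and $\eta=\sqrt{TE(x)}$. If $x$ vanishes on a pair, then $\eta\ge2\omega$. Otherwise $x$ holds both assets of at most $q$ pairs, so in some group $l$ it holds exactly one asset of each pair. The weight held in pair $(l,i)$ is then within $2\eta$ of $2a_i\omega$ or $4a_i\omega$, whereas the index holds $3a_i\omega$. Thus $|\pi_l|\ge\omega-2N\eta$. On the other hand $|\pi_1|,\ldots,|\pi_q|\le\eta$ and $\pi_0+\cdots+\pi_q=0$, so $|\pi_l|\le q\eta$. In all cases
\[
TE(x)\ge\omega^2/(2N+q)^2>2^{n^c}\cdot2\epsilon^2 .
\]
An algorithm as in the statement would therefore decide the partition problem.
\end{proof}

We next show that the ratio cannot be brought close to one, even with a proportional number of extra assets. The use of independent sets follows the exact hardness proof in \cite{MS} for a different objective.

\begin{theorem}\label{hard2}
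There is $\epsilon>0$ such that, unless {\rm P$=$NP}, no polynomial-time algorithm finds $x\in\Delta^1_{\lfloor(1+\epsilon)r\rfloor}$ with $TE(x)\le(1+\epsilon)TE^*$, even when $u=1$, $H$ is attractive and $H^{-1}\one\ge0$.
\end{theorem}

\begin{proof}
There is $\eta>0$ for which the following is NP-hard \cite{BK}: given a cubic graph on $n$ vertices and an integer $\kappa_0n\in[\eta n,n/2]$, distinguish independence number at least $\kappa_0n$ from at most $(\kappa_0-\eta)n$. Let $N$ be the signed incidence matrix stacked on the identity, so that $\Theta=N^\top N$ is the Laplacian plus the identity. Take $R=N\Theta^{-1}$, $w=\one/n$ and $r=(1-\kappa_0)n$. Then $TE(x)=(x-w)^\top\Theta^{-1}(x-w)$ and $\Theta\one=\one$.

For a set $K$ of $\kappa n>0$ vertices spanning $e_K$ edges, let $h=\one_K-\kappa\one$. Then $h^\top\Theta h=\kappa(4-\kappa)n-2e_K$. If $K$ is independent and $\kappa=\kappa_0$, then $x=w-\Theta h/((4-\kappa_0)n)$ is nonnegative, sums to one and vanishes on $K$. This gives $TE^*\le\kappa_0/((4-\kappa_0)n)$.

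Now suppose that the independence number is at most $(\kappa_0-\eta)n$, and let $\epsilon<\eta$. The zero set $K$ of any $x\in\Delta^1_{\lfloor(1+\epsilon)r\rfloor}$ has $\kappa\ge\kappa_0-\epsilon$, and hence $e_K\ge(\eta-\epsilon)n$. Since $h^\top(w-x)=\kappa$, the Cauchy--Schwarz inequality gives
\[
TE(x)\ge\frac{\kappa^2}{\kappa(4-\kappa)n-2e_K}\ge\frac{\kappa}{(4-\kappa)n}\Big(1+\frac{\eta-\epsilon}2\Big).
\]
As $\kappa_0\ge\eta$, this exceeds $(1+\epsilon)\kappa_0/((4-\kappa_0)n)$ once $\epsilon$ is small enough in terms of $\eta$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

In this paper we gave global guarantees for cardinality-constrained index tracking under risk models with $q$ arbitrary factors and attractive residuals. For fixed $q$ and no upper bound on the weights, $q+1$ extra assets suffice for a constant ratio in polynomial time, and $q$ do not unless P$=$NP. Theorem \ref{main} also allows further linear equalities, such as sector weights or a target return, at the price of one asset each.

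The model \eqref{model} need not hold exactly. Suppose that $\tilde H$ has that form and $\tilde H\preceq H\preceq\theta\tilde H$. Write $TE(x)=(x-x^0)^\top H(x-x^0)+TE(x^0)$, where $x^0$ is the unconstrained minimizer, and replace $H$ by $\tilde H$. The AR method then attains \eqref{result} with $C$ replaced by $\theta C$.

Our results are worst-case bounds, and we have not tested the methods numerically. We do not know the best constant in Theorem \ref{be}, whether the ratio must grow with $q$ when exactly $q+1$ extra assets are allowed, or whether the additional assets charged to the upper bound $u$ are needed.

\end{document}
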